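# A Gradient-Only Hybrid Conjugate Gradient Method for Nonconvex Problems and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu, Du, and Dong proved that a hybrid Dai-Yuan method with a gradient-only steplength rule satisfies $\liminf\|g_k\|=0$, provided that the gradient obeys a monotonicity hypothesis along every search direction. We show that the method can cycle without this hypothesis, and we remove the hypothesis by adding a quadrature test to the line search. For every function that is bounded below and has a Lipschitz gradient, the new method with a cap on its trial steps satisfies $\lim\|g_k\|=0$ and reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-2})$ gradient evaluations, the optimal order in $\epsilon$. It needs no function values, Lipschitz constant, or additional restarts.

## 1. Introduction

We study the equation
$$g(x)=0, \tag{1}$$
where $g$ is the gradient of a function $f:\mathbb R^n\to\mathbb R$ whose values are unavailable. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method starts from $x_0$ and $d_0=-g_0$ and sets
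$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$
Dai and Yuan [2] combined their own parameter [3] with that of Hestenes and Stiefel [4] to obtain
$$\beta_{k+1}=\max\left\{0,\min\left\{\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\right\}\right\}. \tag{3}$$
This formula gives $\beta_{k+1}=0$ when $d_k^Ty_k<0$. We also set $\beta_{k+1}=0$ when $d_k^Ty_k=0$.

Huang et al. [1] used (3) with two line searches that involve only the directional derivative $h_k(\alpha)=g(x_k+\alpha d_k)^Td_k$. The first is due to Dong [5]. With $\alpha_{-1}=1$, put
$$\mu_k=\frac{h_k(\alpha_{k-1})-h_k(0)}{\alpha_{k-1}\|d_k\|^2},\qquad \nu_k=\max\{10^{-9},|\mu_k|\}, \tag{4}$$
$$\rho_k^{D}=\max\left\{10^{-9},\ \frac{\min\{10^9\|g_k\|^2,\,-g_k^Td_k\}}{\nu_k\|d_k\|^2}\right\}. \tag{5}$$
Given $\sigma,t\in(0,1)$, the MDYHS+ method of [1] takes the largest $\alpha\in\{\rho_k^Dt^j:j\ge0\}$ such that
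$$h_k(\alpha)+\tfrac12\max\{-\mu_k,0\}\,\alpha\|d_k\|^2\le\sigma h_k(0). \tag{6}$$
The second method, MDYHS+1, uses the approximate Wolfe conditions of Hager and Zhang [6],
$$\sigma h_k(0)\le h_k(\alpha)\le(2\delta-1)h_k(0),\qquad 0<\delta<\tfrac12,\quad \delta<\sigma<1. \tag{7}$$

The main result of [1] (Theorems 8 and 9) is that MDYHS+ satisfies $\liminf\|g_k\|=0$. It assumes that $g$ is Lipschitz continuous, that $f$ is bounded below, and that

**(M)** for every $k$, $g$ is $\mu_k$-monotone on $\{x_k+\alpha d_k:0\le\alpha\le\rho_k^D\}$, with $\mu_k$ given by (4).

No rate is given there, and no convergence result is proved for MDYHS+1. Hypothesis (M) is restrictive. It makes $h_k(\alpha)-\mu_k\alpha\|d_k\|^2$ nondecreasing, and this function has equal values at $0$ and $\alpha_{k-1}$. So whenever $\alpha_{k-1}\le\rho_k^D$, it forces $f$ to be exactly quadratic along part of the search line.

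Gradient-only searches were later combined with Dai-Kou directions in [7], and Sun and Zhang [8] avoid the line search by a steplength formula tied to the Lipschitz constant. Complexity bounds for nonconvex problems have been obtained for conjugate gradient methods that use function values and restart or safeguard the direction [9–11]. Outside the conjugate gradient family, AdaGrad-type methods attain $O(\epsilon^{-2})$ with gradients alone [12, 13]. No deterministic gradient-only method has a better worst-case order, even for $n=1$ [14, Theorem 4]. We know of no earlier conjugate gradient method that attains this order without function values or knowledge of the Lipschitz constant.

This paper gives such a method, with the direction (2)–(3) unchanged. We add a trapezoidal test to the line search and allow a cap $\Lambda\in(0,\infty]$ on the trial steps. Assuming that $g$ is Lipschitz continuous and $f$ is bounded below, we prove the following.

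1. With $\Lambda<\infty$, the modified versions of both MDYHS+ and MDYHS+1 satisfy $\lim\|g_k\|=0$ and need $O(\epsilon^{-2})$ gradient evaluations. If $f$ is also analytic and the iterates are bounded, the iterates converge.
2. With $\Lambda=\infty$, the modified MDYHS+ method satisfies $\liminf\|g_k\|=0$ and needs $O(\epsilon^{-6})$ iterations. Under (M) it generates exactly the MDYHS+ iterates, so the theorem of [1] is a special case and acquires a rate.
3. Without (M), the original MDYHS+ method can cycle. Moreover, our iteration bound is sharp in $\epsilon$ and $\Lambda$ over the class of trial steps that we allow.

Several ingredients have precedents. The second inequality in (7) is a one-panel trapezoidal form of the Armijo condition [6], and function increments are recovered by quadrature, for a given smoothness class, in [15]. Our rule for the number of panels borrows the accumulated sum of squares from AdaGrad-Norm [12] and the tolerance of summable errors from [16].

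Section 2 collects the assumptions and tools. Section 3 states the algorithm and proves its convergence. Section 4 contains the two worst-case examples, and Section 5 concludes.

## 2. Preliminaries

**Assumption 1.** The gradient $g$ is $L$-Lipschitz continuous on $\mathbb R^n$, and $\Delta=f(x_0)-\inf f$ is finite.

**Definition 2.** The map $g$ is $\mu$-monotone on a set $X$ if $(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'\in X$.

We denote the slope along $d_k$ and the length of the $k$th step by
$$u_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad \ell_k=\alpha_k\|d_k\|. \tag{8}$$
Thus $u_k\le\|g_k\|$ and $h_k(0)=-u_k\|d_k\|$. For an integer $m\ge1$, let
$$T_k(\alpha,m)=\frac1m\left(\frac{h_k(0)+h_k(\alpha)}2+\sum_{i=1}^{m-1}h_k\Big(\frac{i\alpha}m\Big)\right). \tag{9}$$
This is a convex combination of values of $h_k$. When $h_k$ is affine, it equals the mean of $h_k$ over $[0,\alpha]$.

**Lemma 3.** *Under Assumption 1, for $\alpha>0$,*
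$$f(x_k+\alpha d_k)\le f(x_k)+\alpha T_k(\alpha,m)+\frac{L\alpha^2\|d_k\|^2}{4m}.$$

*Proof.* The function $h_k$ is $L\|d_k\|^2$-Lipschitz. On each half of a panel of width $\alpha/m$, compare $h_k$ with its value at the nearer endpoint. The error in the integral over that half is at most $\frac12L\|d_k\|^2(\alpha/2m)^2$. Summing over the $2m$ halves gives the result. □

Section 4.2 uses the following form of the Whitney-Glaeser extension theorem; see [17].

**Lemma 4.** *Let $E\subset\mathbb R^2$ be closed. Suppose that $f:E\to\mathbb R$ and $g:E\to\mathbb R^2$ satisfy*
$$\|g(x)-g(x')\|\le A\|x-x'\|,\qquad |f(x')-f(x)-g(x)^T(x'-x)|\le A\|x-x'\|^2$$
*for all $x,x'\in E$. Then $f$ extends to a function on $\mathbb R^2$ whose gradient equals $g$ on $E$ and is $C_0A$-Lipschitz, where $C_0$ is an absolute constant.*

## 3. Algorithm and Its Convergence

We first state a general algorithm, then give two versions of it, and finally analyze all of them together.

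**Algorithm 5.**

*Step 0.* Choose $x_0$, $t,\delta\in(0,1)$, $\kappa\in(-1,1)$, $R>0$, and $\Lambda\in(0,\infty]$. Set $d_0=-g_0$, $\alpha_{-1}=1$, $S_0=0$, and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose a trial step $\rho_k>0$ and a number $\lambda_k\ge0$. Set $\bar\rho_k=\min\{\rho_k,\Lambda u_k/\|d_k\|\}$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{\bar\rho_kt^j:j\ge0\}$ satisfying both
$$h_k(\alpha)+\tfrac12\lambda_k\alpha\|d_k\|^2\le\kappa h_k(0), \tag{10}$$
$$T_k(\alpha,m_k(\alpha))\le\delta h_k(0), \tag{11}$$
where
$$m_k(\alpha)=\left\lceil\min\left\{\frac{(S_k+\alpha^2\|d_k\|^2)^2}{R^4},\ \frac{(k+1)^2\alpha^2\|d_k\|^2}{R^2}\right\}\right\rceil. \tag{12}$$

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (2)–(3). Set $S_{k+1}=S_k+\ell_k^2$, increase $k$ by one, and return to Step 1.

We call the choices in Step 1 *admissible* if there is a constant $L_0>0$ such that
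$$\rho_k\|d_k\|\ge u_k/L_0,\qquad \lambda_k\le L\qquad\text{for all }k. \tag{13}$$
The constants $L$ and $L_0$ enter only the analysis. The two versions are as follows.

(i) **QDYHS+** takes $\rho_k=\rho_k^D$, $\lambda_k=\max\{-\mu_k,0\}$, and $\kappa=\delta=\sigma$. Then (10) is Dong's test (6).

(ii) **QDYHS+1** takes $\Lambda<\infty$, $\delta$ and $\sigma$ as in (7), $\kappa=2\delta-1$, and $\lambda_k=0$. Its trial step comes from the following capped form of the bracketing search in [18].

**Algorithm 6.**

*Step 0.* Set $c=\Lambda u_k/\|d_k\|$, $a=0$, $b=\infty$, and $\alpha=\min\{\rho_k^D,c\}$.

*Step 1.* If $h_k(\alpha)>(2\delta-1)h_k(0)$, set $b=\alpha$. Otherwise, if $h_k(\alpha)<\sigma h_k(0)$ and $\alpha<c$, set $a=\alpha$. If neither case occurs, return $\rho_k=\alpha$.

*Step 2.* Set $\alpha=(a+b)/2$ if $b<\infty$, and $\alpha=\min\{2\alpha,c\}$ if $b=\infty$. Go to Step 1.

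*Remark 7.* In both versions, (10) implies (11) when $m_k(\alpha)=1$. The new test therefore costs nothing and rejects nothing as long as $S_k+\alpha^2\|d_k\|^2\le R^2$. With $\Lambda=10^9$, the cap in QDYHS+ can affect only the lower safeguard $10^{-9}$ in (5). On a strictly convex quadratic, QDYHS+1 is the linear conjugate gradient method as long as the cap and the safeguards in (4)–(5) are inactive.

**Lemma 8.** *Under Assumption 1, whenever $u_k>0$, both versions satisfy (13) with a constant $L_0$ independent of $k$. Each computes $\rho_k$ and $\lambda_k$ with a number of gradient evaluations that is bounded independently of $k$.*

*Proof.* Put $L'=\max\{L,1\}$. We have $|\mu_k|\le L$ and $\nu_k\le L'$. If the minimum in (5) equals $-g_k^Td_k$, then $\rho_k^D\|d_k\|\ge u_k/\nu_k$. Otherwise, bounding the maximum in (5) below by the geometric mean of its entries gives $\rho_k^D\|d_k\|\ge\|g_k\|/\sqrt{\nu_k}$. In both cases $\rho_k^D\|d_k\|\ge u_k/L'$. Computing $\mu_k$ takes one evaluation, so (i) is settled.

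In Algorithm 6, the phase $b=\infty$ therefore has at most $2+\log_2\max\{1,L'\Lambda\}$ passes. Once $b<\infty$,
$$L\|d_k\|^2(b-a)\ge h_k(b)-h_k(a)>(1-2\delta+\sigma)u_k\|d_k\|>\tfrac12u_k\|d_k\|.$$
The bracket starts with length at most $c$ and is halved at each pass. Hence there are at most $1+\log_2\max\{1,2L\Lambda\}$ further passes.

On return, either $\rho_k=c$ or $h_k(\rho_k)\ge\sigma h_k(0)$. The latter gives $L\rho_k\|d_k\|\ge(1-\sigma)u_k$. Thus (13) holds with $L_0=\max\{L/(1-\sigma),1/\Lambda\}$. □

The next lemma does not depend on the line search. Its first estimate goes back to Dai and Yuan [2, 3]. The second is related to Property (∗) of Gilbert and Nocedal [19], but needs no lower bound on $d_k^Ty_k$. It is what leads to polynomial complexity.

**Lemma 9.** *Let $u_k>0$ and $g_{k+1}\ne0$. Then $u_{k+1}>0$ and*
$$\frac1{u_{k+1}^2}\le\frac1{u_k^2}+\frac1{\|g_{k+1}\|^2}. \tag{14}$$
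*Moreover,*
$$\frac{\|y_k\|}{\|g_{k+1}\|}+\frac{u_k^2}{\|g_{k+1}\|^2}\le1\quad\Longrightarrow\quad u_{k+1}\ge u_k. \tag{15}$$

*Proof.* Write $G=\|g_{k+1}\|$. If $d_k^Ty_k\le0$, then $u_{k+1}=G$ and all the claims are immediate. Otherwise put
$$z=\frac{d_k^Ty_k}{u_k\|d_k\|}>0,\qquad \tau=\max\Big\{0,\min\Big\{1,\frac{g_{k+1}^Ty_k}{G^2}\Big\}\Big\},\qquad q=\tau+(1-\tau)z>0.$$
Then $\beta_{k+1}\|d_k\|=\tau G^2/(zu_k)$ and $g_{k+1}^Td_k=-(1-z)u_k\|d_k\|$. Hence
$$-g_{k+1}^Td_{k+1}=G^2q/z>0.$$
Squaring $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ gives
$$\|d_{k+1}\|^2=\frac{\tau^2G^4}{z^2u_k^2}+\frac{G^2(2q-z)}z.$$
Dividing by $(G^2q/z)^2$, we obtain the identity
$$\frac1{u_{k+1}^2}=\frac{\tau^2}{q^2u_k^2}+\frac{z(2q-z)}{q^2G^2}. \tag{16}$$
Since $\tau\le q$ and $z(2q-z)\le q^2$, (14) follows.

Under the hypothesis of (15), the bound $\tau\le\|y_k\|/G$ gives $u_k^2/G^2\le1-\tau$. Also $q-z=\tau(1-z)\le\tau$, so $2q-z\le q+\tau$. By (16),
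$$\frac{u_k^2}{u_{k+1}^2}\le\frac{\tau^2+(1-\tau)z(q+\tau)}{q^2}=\frac{\tau^2+(q-\tau)(q+\tau)}{q^2}=1.\qquad\square$$

In the rest of this section we suppose that the algorithm does not stop. If it does, it has solved (1), and the estimates hold for the iterations performed. Set
$$c_0=\min\{\tfrac23(1-\kappa),\,2(1-\delta)\},\qquad L_1=\max\Big\{L_0,\frac1\Lambda,\frac L{tc_0}\Big\},\qquad D=\frac{\Delta+LR^2}\delta .$$

**Lemma 10.** *Under Assumption 1 and (13), Algorithm 5 is well defined. For all $k$, we have $u_k>0$, $f(x_k)\le f(x_0)+LR^2$, and*
$$u_k/L_1\le\ell_k\le\Lambda u_k. \tag{17}$$
*Furthermore,*
$$\sum_{k\ge0}u_k\ell_k\le D,\qquad \sum_{k\ge0}u_k^2\le L_1D. \tag{18}$$

*Proof.* We have $u_0=\|g_0\|>0$. Suppose that $u_k>0$. Since $h_k(\alpha)\le h_k(0)+L\alpha\|d_k\|^2$, the left side of (10) is at most $h_k(0)+\frac32L\alpha\|d_k\|^2$. Likewise, for any number of panels, the left side of (11) is at most $h_k(0)+\frac12L\alpha\|d_k\|^2$. Both tests therefore hold if $\alpha\|d_k\|\le c_0u_k/L$.

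It follows that Step 2 terminates with $\ell_k\ge\min\{\bar\rho_k\|d_k\|,\,tc_0u_k/L\}$. This gives (17). Lemma 9 then gives $u_{k+1}>0$.

Write $m_k=m_k(\alpha_k)$. Lemma 3 and (11) yield
$$f(x_{k+1})\le f(x_k)-\delta u_k\ell_k+\frac{L\ell_k^2}{4m_k}. \tag{19}$$
The integer $m_k$ is at least $1$ and at least one of the two entries in (12). Hence
$$\frac{\ell_k^2}{m_k}\le(S_{k+1}-S_k)\min\Big\{1,\frac{R^4}{S_{k+1}^2}\Big\}+\frac{R^2}{(k+1)^2},$$
and so
$$\sum_{k\ge0}\frac{\ell_k^2}{m_k}\le\int_0^\infty\min\Big\{1,\frac{R^4}{s^2}\Big\}\,ds+\frac{\pi^2R^2}6<4R^2.$$
Summing (19) gives the bound on $f(x_k)$ and the first inequality in (18). The second then follows from (17). □

**Lemma 11.** *Let Assumption 1 and (13) hold. If $\Lambda<\infty$, then for all $k$,*
$$u_{k+1}\ge\min\Big\{u_k,\frac{\|g_{k+1}\|}{2+L\Lambda}\Big\}. \tag{20}$$
*For any $\Lambda\in(0,\infty]$, if $\|g_i\|\ge\epsilon>0$ for all $i\le k$, then*
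$$\frac\epsilon{u_k}\le2+\min\Big\{L\Lambda,\frac{LD}{\epsilon^2}\Big\}. \tag{21}$$

*Proof.* Let $\Lambda<\infty$. By (17), $\|y_k\|\le L\Lambda u_k$. If $u_k\le\|g_{k+1}\|/(1+L\Lambda)$, the hypothesis of (15) holds and $u_{k+1}\ge u_k$. Otherwise (14) gives
$$\frac{\|g_{k+1}\|^2}{u_{k+1}^2}\le(1+L\Lambda)^2+1\le(2+L\Lambda)^2.$$
This proves (20). By induction it also proves $\epsilon/u_k\le2+L\Lambda$ under the hypothesis of (21).

For the other bound in (21), put $w_i=\epsilon/u_i$. Then $w_0\le1$, and (14) gives $w_{i+1}^2\le w_i^2+1$ for $i<k$. There are three cases.

*Case 1* ($w_i\le\sqrt2$). Then $w_{i+1}\le2$.

*Case 2* ($w_i>\sqrt2$ and $\|y_i\|\le\epsilon/2$). Then (15) applies, and $w_{i+1}\le w_i$.

*Case 3* ($\|y_i\|>\epsilon/2$). Then $\ell_i>\epsilon/(2L)$, so
$$w_{i+1}\le w_i+\frac1{2w_i}=w_i+\frac{u_i}{2\epsilon}\le w_i+\frac{Lu_i\ell_i}{\epsilon^2}.$$

In every case $\max\{w_{i+1},2\}\le\max\{w_i,2\}+Lu_i\ell_i/\epsilon^2$. Summing and using (18) completes the proof. □

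We can now state the main result. Let $K_\epsilon$ be the first index $k$ with $\|g_k\|<\epsilon$.

**Theorem 12.** *Let Assumption 1 hold, and let Algorithm 5 use admissible choices, such as those of QDYHS+ or QDYHS+1.*

*(a) We have $\liminf_{k\to\infty}\|g_k\|=0$, and for every $\epsilon>0$,*
$$K_\epsilon\le\frac{L_1D}{\epsilon^2}\left(2+\min\Big\{L\Lambda,\frac{LD}{\epsilon^2}\Big\}\right)^2. \tag{22}$$

*(b) If $\Lambda<\infty$ or $f$ is convex, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(c) If $\Lambda<\infty$, each execution of Step 2 uses at most*
$$\big(1+\log_{1/t}(\Lambda L_1)\big)\left\lceil\frac{\Lambda^2D^2(1+\Lambda L_1)^2}{R^4}\right\rceil \tag{23}$$
*gradient evaluations. Hence, with a finite cap, QDYHS+ and QDYHS+1 reach $\|g_k\|<\epsilon$ in $O(\epsilon^{-2})$ gradient evaluations. The constant depends only on $L$, $\Delta$, and the parameters of the method.*

*Proof.* (a) Every $k<K_\epsilon$ satisfies (21). Substituting this lower bound on $u_k$ into $\sum u_k^2\le L_1D$ gives (22). As $\epsilon$ is arbitrary and no $g_k$ vanishes, $\liminf\|g_k\|=0$.

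(b) We first show that $\sum\|y_k\|^2<\infty$. If $\Lambda<\infty$, then $\|y_k\|^2\le L^2\Lambda u_k\ell_k$ by (17). If $f$ is convex, the inequality $\|y_k\|^2\le L\alpha_kd_k^Ty_k$ [20, Theorem 2.1.5] and (10) give $\|y_k\|^2\le L(1-\kappa)u_k\ell_k$. In both cases (18) applies.

If $\beta_{k+1}>0$, then $g_{k+1}^Ty_k>0$ by (3), so
$$\|g_k\|^2=\|g_{k+1}-y_k\|^2\le\|g_{k+1}\|^2+\|y_k\|^2.$$
If $\beta_{k+1}=0$, then $\|g_{k+1}\|=u_{k+1}$, so $\|g_k\|^2\le2u_{k+1}^2+2\|y_k\|^2$. Combining the two cases, for all $j>k$,
$$\|g_k\|^2\le\|g_j\|^2+2\sum_{i=k}^{j-1}\big(u_{i+1}^2+\|y_i\|^2\big).$$
Let $j\to\infty$ along a subsequence with $g_j\to0$, which exists by (a). Then $\|g_k\|^2$ is bounded by the tail of a convergent series, and hence tends to zero.

(c) If $\alpha_k=\bar\rho_kt^j$, then $u_k/L_1\le\ell_k\le t^j\Lambda u_k$. So at most $1+\log_{1/t}(\Lambda L_1)$ values of $\alpha$ are tried, and each costs at most $m_k(\alpha)$ evaluations. By (17) and (18), $S_k\le\Lambda D$ and $\alpha^2\|d_k\|^2\le\Lambda^2u_k^2\le\Lambda^2L_1D$. Substituting in (12) gives (23). The final assertion follows from (22) and Lemma 8. □

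Theorem 12 contains the convergence theorem of [1] and strengthens it for the unmodified method.

**Corollary 13.** *Let Assumption 1 hold, and suppose that (M) holds or that $f$ is convex. Then MDYHS+ generates the same iterates as QDYHS+ with $\Lambda=\infty$ and any $R>0$. It satisfies (22) with $\Lambda=\infty$ and $D=\Delta/\sigma$, so that $K_\epsilon=O(\epsilon^{-6})$. In the convex case it also satisfies $\lim\|g_k\|=0$.*

*Proof.* Suppose that the two methods agree up to the start of iteration $k$, and let $\alpha\le\rho_k^D$ satisfy (6). Under either hypothesis,
$$h_k(s)\le h_k(\alpha)+\lambda_k(\alpha-s)\|d_k\|^2\qquad(0\le s\le\alpha).$$
The right side is affine in $s$. Hence, for every $m$,
$$T_k(\alpha,m)\le h_k(\alpha)+\tfrac12\lambda_k\alpha\|d_k\|^2\le\sigma h_k(0).$$
So (11) holds, and both methods take the same step. Now apply Theorem 12 and let $R\to0$. □

We next consider the iterates themselves. By Lemma 10, they are bounded if the set $\{x:f(x)\le f(x_0)+LR^2\}$ is bounded. The proof below adapts the argument of Absil, Mahony, and Andrews [21], with (20) in place of their angle condition.

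**Theorem 14.** *In the setting of Theorem 12, suppose that $\Lambda<\infty$, that $f$ is real analytic, and that $\{x_k\}$ is bounded. Then $x_k$ converges to a solution $x^*$ of (1). If $\nabla^2f(x^*)$ is nonsingular, the convergence is R-linear, and $m_k(\alpha)=1$ for every trial $\alpha$ once $k$ is large enough.*

*Proof.* By (17) and (18), $\ell_k\to0$. The Hessian is uniformly continuous on bounded sets. Hence on $[0,\alpha_k]$ the function $h_k$ differs from an affine function by at most $\eta_k\ell_k\|d_k\|$, where $\eta_k\to0$. The last term in (19) may thus be replaced by $2\eta_k\ell_k^2\le2\eta_k\Lambda u_k\ell_k$. For large $k$, it follows that
$$f(x_k)-f(x_{k+1})\ge\tfrac12\delta u_k\ell_k>0. \tag{24}$$
So $f(x_k)$ eventually decreases strictly to a limit $f^*$. Put $e_k=f(x_k)-f^*$.

The Łojasiewicz inequality (see [21]) states that near any point $\bar x$ we have $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ for some $c>0$ and $\theta\in[\frac12,1)$. The set of cluster points of $\{x_k\}$ is compact, and $f=f^*$ on it. A finite cover therefore gives $c$, $\theta$, and $k_0$ such that (24) and $\|g_k\|\ge ce_k^\theta$ hold for $k\ge k_0$.

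Since $e_k$ decreases, (20) and induction give
$$u_k\ge c_1e_k^\theta\quad(k\ge k_0),\qquad c_1=\min\Big\{\frac{u_{k_0}}{e_{k_0}^{\theta}},\frac c{2+L\Lambda}\Big\}.$$
By concavity and (24),
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\ge\tfrac12(1-\theta)\delta c_1\ell_k.$$
Hence $\sum\ell_k<\infty$, and $x_k$ converges to a point $x^*$ with $\|x_k-x^*\|=O(e_k^{1-\theta})$. Theorem 12(b) gives $g(x^*)=0$.

If $\nabla^2f(x^*)$ is nonsingular, we may take $\theta=\frac12$. Then (17) and (24) give $e_k-e_{k+1}\ge\delta c_1^2e_k/(2L_1)$, so the convergence is R-linear. Every trial $\alpha$ satisfies $\alpha\|d_k\|\le\Lambda L\|x_k-x^*\|$. The second entry in (12) therefore tends to zero, and $m_k(\alpha)=1$ eventually. □

## 4. Worst-Case Examples

We give two examples in the plane. The first shows that the number of panels must be allowed to grow. The second shows that (22) is sharp over admissible choices.

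### 4.1. Cycling of the MDYHS+ Method

**Theorem 15.** *Let $\sigma,t\in(0,1)$ and $m\ge1$. There are a starting point and a coercive $C^\infty$ function on $\mathbb R^2$ satisfying Assumption 1 for which the MDYHS+ iterates are periodic and $\|g_k\|\ge1$ for all $k$. Every step also satisfies $T_k(\alpha_k,m)\le\sigma h_k(0)$.*

*Proof.* Choose an even $P\ge6$ such that $\omega=2\pi/P$ satisfies $\cos\omega>\sqrt\sigma$. Put $p_k=(\cos k\omega,\sin k\omega)^T$ and
$$(G_k,\alpha_k)=\begin{cases}(1,\,2^{-1/2}),&k\text{ even},\\(\sigma^{-1/2},\,1),&k\text{ odd}.\end{cases}$$
This agrees with $\alpha_{-1}=1$. Let $x_0=0$ and $x_{k+1}=x_k+\alpha_kG_kp_k$. The vectors $p_k$ with even index sum to zero over a period, as do those with odd index. So the points $x_k$ run through the vertices of a convex $P$-gon.

Let $\hat x_k=x_k+\alpha_{k-1}G_kp_k$. For odd $k$, this point lies at an irrational fraction of the side $[x_k,x_{k+1}]$. For even $k$ it lies outside the polygon, and these outer points are distinct rotations of $\hat x_0$ about the center. We may therefore prescribe, without conflict,
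$$g\Big(x_k+\frac im(x_{k+1}-x_k)\Big)=-G_kp_k\quad(0\le i<m),\qquad g(\hat x_k)=-\Big(1-\frac{\alpha_{k-1}}{\alpha_k}\Big)G_kp_k.$$
Let $Z$ be this finite set of points, and let $\gamma_\zeta$ be the gradient prescribed at $\zeta\in Z$. Take a smooth function $\chi$ that equals $1$ near the origin and whose support has radius smaller than the minimum distance between points of $Z$. Then
$$f(x)=\tfrac12\|x\|^2+\sum_{\zeta\in Z}\chi(x-\zeta)\,(\gamma_\zeta-\zeta)^T(x-\zeta)$$
has the prescribed gradients, is coercive, and has a bounded Hessian.

Suppose that $d_k=-g_k$, as holds for $k=0$. Then (4) and (5) give $\mu_k=1/\alpha_k>0$ and $\rho_k^D=\alpha_k$. Also,
$$\frac{h_k(\alpha_k)}{h_k(0)}=\frac{G_{k+1}}{G_k}\cos\omega\ge\sqrt\sigma\cos\omega>\sigma.$$
Thus (6) accepts the first trial. At the other quadrature nodes $h_k$ equals $h_k(0)$, so $T_k(\alpha_k,m)\le\sigma h_k(0)$.

Finally, $g_{k+1}^Tg_k=\sigma^{-1/2}\cos\omega>1$. For even $k$ this gives $d_k^Ty_k<0$. For odd $k$ it gives $g_{k+1}^Ty_k<0<d_k^Ty_k$. In both cases $\beta_{k+1}=0$, which completes the induction. □

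Thus (M) cannot simply be dropped from the theorem of [1]. Nor can it be replaced by the test (11) with a fixed number of panels, even together with a cap $\Lambda\ge1$, since such a cap is inactive on this orbit.

### 4.2. Sharpness of the Iteration Bound

**Theorem 16.** *There is an absolute constant $C$ with the following property. Let $\kappa,\delta\le\frac12$ and $\epsilon>0$, and let $M\ge W\ge1$ be integers with $W\le\Lambda$. Then there are a function on $\mathbb R^2$ and a starting point satisfying Assumption 1 with $L=C$ and $\Delta\le CM\epsilon^2$, and admissible choices with $\lambda_k=0$ and $L_0=1$, for which Algorithm 5 has $K_\epsilon>MW^2$.*

*Proof.* It suffices to treat $\epsilon=1$ and to make the tests hold for every number of panels. The general case then follows by passing to $\epsilon^2f(x/\epsilon)$.

Put $J=W^2$, $N=MW^2$, and $p_k=d_k/\|d_k\|$. We prescribe the gradients and step lengths, define the directions by (2)–(3), and construct $f$ afterwards. Start with any unit vector $g_0$.

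*Phase 1* ($0\le k<J$). Take $\ell_k=1$. Let $g_{k+1}$ be a unit vector with $-g_{k+1}^Tp_k=u_k/2$. For $k\ge1$, choose it on the opposite side of the line $\mathbb Rp_k$ from $g_k$.

In the notation of Lemma 9, $z=\frac12$. For $k=0$ we have $\tau=\frac12$, and (16) gives $u_1^2=\frac34$. If $k\ge1$ and $u_k^2\le\frac34$, then
$$g_{k+1}^Tg_k=\tfrac12u_k^2-\sqrt{(1-u_k^2)(1-u_k^2/4)}\le0.$$
So $\tau=1$, and (16) gives $u_{k+1}^{-2}=u_k^{-2}+\frac34$. Consequently $u_k$ decreases and
$$\frac{k+1}2\le\frac1{u_k^2}\le k+1\qquad(0\le k\le J). \tag{25}$$

The vector $p_{k+1}$ is a positive combination of $p_k$ and $-g_{k+1}$. It is therefore obtained by rotating $p_k$ towards $-g_{k+1}$ through the angle $\arcsin u_{k+1}-\arcsin(u_k/2)$, and successive rotations have opposite signs. The alternating partial sums of $\arcsin u_{k+1}$ lie in $[0,\pi/3]$, and those of $\arcsin(u_k/2)$ lie in $[0,\pi/6]$. Hence $p_k^Tp_0\ge\frac12$ for $k\le J$.

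*Phase 2* ($J\le k<J+N$). Take $\ell_k=u_k$. Put $\gamma=\min\{1/N,u_J/16\}$ and $G_k=1+(k-J)\gamma$, so that $G_k\le2$ for $k\le J+N$. Let $p_k^\perp$ be the rotation of $p_k$ by a right angle, with the orientation fixed so that $g_J^Tp_J^\perp>0$. For a small $z\in(0,\frac12]$, set
$$g_{k+1}=-(1-z)u_kp_k+\sqrt{G_{k+1}^2-(1-z)^2u_k^2}\;p_k^\perp.$$
Then $\|g_{k+1}\|=G_{k+1}$ and $g_{k+1}^Ty_k\ge G_{k+1}\gamma$, so $\tau\ge\gamma/2$. Therefore $\beta_{k+1}\|d_k\|=\tau G_{k+1}^2/(zu_k)\to\infty$ as $z\to0$.

Induction over these finitely many steps shows that, as $z\to0$, we have $p_k\to p_J$, $u_k\to u_J$, and
$$\|y_k\|\to\sqrt{G_{k+1}^2-u_J^2}-\sqrt{G_k^2-u_J^2}\le2\gamma\le u_J/8.$$
The first inequality uses $u_J^2\le\frac34$. Fix $z$ so small that $u_J/2\le u_k\le2u_J$, $\|y_k\|\le u_k$, and $p_k^Tp_0\ge\frac13$ throughout this phase.

*Construction of $f$.* Let $\Gamma$ be the polygonal path through $x_0,\dots,x_{J+N}$. Since $p_k^Tp_0\ge\frac13$, the path is simple, and the arclength between two of its points is at most three times their distance. Interpolate $g$ linearly on each segment. Then $\|g\|\le2$, and $g$ is $2$-Lipschitz in arclength.

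Define $f$ on $\Gamma$ by integrating $g$ along the path from $f(x_0)=0$. By (25),
$$0\ge f\ge-\sum_{k<J}u_k-4Nu_J^2\ge-3W-8M\ge-11M\quad\text{on }\Gamma.$$
Set $f=0$ and $g=0$ at all points whose distance from $\Gamma$ is at least $\sqrt M$.

For two points of $\Gamma$, the two inequalities of Lemma 4 hold with constants $6$ and $9$. For a point of $\Gamma$ and a distant point, they hold with constants $2$ and $13$. Thus $f$ extends to $\mathbb R^2$ with a $13C_0$-Lipschitz gradient. Expanding about a nearest point of $\Gamma$ gives
$$\inf f\ge-11M-2\sqrt M-\tfrac{13}2C_0M.$$
So the bounds on $L$ and $\Delta$ hold with $C=13(1+C_0)$.

Take $\rho_k=\ell_k/\|d_k\|$ for $k<J+N$, and $\rho_k=u_k/\|d_k\|$ afterwards. For $k<J+N$, the construction and (25) give $u_k\le\ell_k\le Wu_k$, so (13) holds and the cap is inactive. On each segment $h_k\le\frac12h_k(0)$, so (10) and (11) accept the first trial. The algorithm therefore follows $\Gamma$, and $\|g_k\|\ge1$ for all $k\le J+N$. □

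To compare this with (22), let $\Lambda\ge1$ and let $\epsilon$ be small. Take $M=\lfloor1/(C\epsilon^2)\rfloor$ and $W=\min\{M,\lfloor\Lambda\rfloor\}$. Then $\Delta\le1$, and $K_\epsilon$ is at least a constant multiple of $\epsilon^{-2}\min\{\Lambda,\epsilon^{-2}\}^2$. This is the order of (22) when the other parameters are fixed. In particular, without a cap, admissibility alone cannot give fewer than order $\epsilon^{-6}$ iterations. The example uses adversarial trial steps, and we do not claim that this order is attained by the particular formula (5).

## 5. Conclusions

The monotonicity hypothesis of [1] cannot be dropped for the original method, but a trapezoidal test with summable errors makes it unnecessary. With a finite cap on the trial steps, the two resulting hybrid methods satisfy $\lim\|g_k\|=0$ and use $O(\epsilon^{-2})$ gradient evaluations whenever the gradient is Lipschitz continuous and the function is bounded below. The optimality of this bound concerns the exponent of $\epsilon$ only. Its constant grows polynomially with $L$, $\Delta$, and $\Lambda$, and is very large for $\Lambda=10^9$. We have run no numerical experiments, and practical choices of $R$ and $\Lambda$ remain to be studied.
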